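# Ordinal Pattern Dependence for Long Patterns: Fisher's z-Transformation and the Role of Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal pattern dependence compares the probability $p_h$ that two time series show the same pattern of length $h$ with the value $q_h$ it would have under independence. We ask what this comparison measures as $h\to\infty$. For two Gaussian series with the same spectrum and constant coherence $\rho\neq0$, we prove that $h^{-1}\log(p_h/q_h)$ converges to Fisher's $z$-transform $\operatorname{artanh}\rho$ if and only if the series are subdiffusive. This covers stationary series with short or long memory, and fractional Brownian motion with $H<1/2$. For the latter, the remainder is of order $h^{H+1/2}$ up to logarithmic factors. For frequency-dependent coherence we obtain an explicit limit under long-range dependence. It shows that an arbitrarily faint long-memory component can reverse the sign of ordinal pattern dependence for all long patterns.

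**Highlights**

- A necessary and sufficient condition is given for long patterns to recover $\operatorname{artanh}\rho$
- The Hurst parameter is shown to determine the exponent of the remainder
- The eventual sign of ordinal pattern dependence is read off from the coherence

## 1. Introduction

Ordinal patterns entered data analysis through the permutation entropy of Bandt and Pompe (2002), whose theory is largely concerned with patterns of increasing length. Schnurr (2014) used them to compare two time series by counting how often their patterns agree. Schnurr and Dehling (2017) developed the asymptotic theory under short-range dependence. Nüßgen and Schnurr (2021), whose article is our starting point, treated Gaussian series with long-range dependent increments. The relation to other dependence measures is discussed in Betken et al. (2021) and Silbernagel and Schnurr (2024).

In this work on dependence the pattern length $h$ is fixed. For $h=1$ and Gaussian series, the measure is a function of the correlation of the increments. For larger $h$ it involves $(h+1)!$ orthant probabilities in dimension $2h$, and it is not clear which feature of the two series it reflects. We show that the answer becomes simple again as $h\to\infty$.

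The closest earlier results come from the theory of multivariate records (Goldie and Resnick, 1995; Deuschel and Zeitouni, 1995). For independent points with a regular planar density, Deuschel and Zeitouni describe the probability of forming an increasing chain by a variational problem over curves. Evaluating their functional on the diagonal of a bivariate normal density produces $\operatorname{artanh}\rho$, so for white noise this value should be credited to them. For a single series, long patterns have been studied for interval maps (Gutjahr and Keller, 2022) and numerically for fractional processes (Amigó et al., 2021). The estimation of $q_h$ for fixed $h$ is treated in Schnurr et al. (2024). We know of no asymptotic result on $p_h/q_h$ for serially dependent series. Our main argument uses Gaussian convexity and does not require the order of either probability.

Section 2 introduces the framework and two comparison theorems. Section 3 contains the main results, Section 4 gives examples, and Section 5 concludes. The longer proofs are in the appendix.

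## 2. Mathematical framework

We write $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g(\lambda)\,d\lambda$ and $\hat x(\lambda)=\sum_jx_je^{ij\lambda}$. The relation $g\asymp\tilde g$ means that $g/\tilde g$ is bounded away from $0$ and $\infty$. Positive constants $c,C$ may change from line to line and never depend on $h$.

**Definition 2.1.** A *spectrum* is an even function $g>0$ on $[-\pi,\pi]$ such that $|1-e^{i\lambda}|^2g$ and $\log g$ are integrable. A series $A$ has spectrum $g$ if $A_0=0$ and its increments $\nabla A_j=A_j-A_{j-1}$ are centered, stationary and Gaussian with autocovariances $\langle e^{ik\lambda}|1-e^{i\lambda}|^2g\rangle$. We put $\sigma_h^2(g)=\max_{0\le j\le h}\operatorname{Var}A_j$. We call $g$ *subdiffusive* if $\operatorname{Var}A_h=o(h)$, or equivalently $\sigma_h^2(g)=o(h)$.

A stationary Gaussian series with spectral density $g$ and integrable $\log g$ has spectrum $g$ once its initial value is subtracted. It is always subdiffusive. Fractional Brownian motion has $g\asymp|\lambda|^{-1-2H}$ and is subdiffusive exactly for $H<1/2$.

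Let $V$ be the space of vectors $(x_0,\dots,x_h)$ modulo constants. Its Lebesgue measure is $dx_1\cdots dx_h$ on the representatives with $x_0=0$. The vector $(A_0,\dots,A_h)$, again denoted by $A$, has density $\varphi_g(x)=\varphi_g(0)e^{-Q_g(x)/2}$ on $V$, where

$$Q_g(x)=\max\Big\{2\,w\cdot x-\langle|\hat w|^2g\rangle:\ w\in\mathbb R^{h+1},\ \textstyle\sum_jw_j=0\Big\}.\tag{1}$$

Thus $Q_g$ is decreasing in $g$. Let $R(x)=\max_jx_j-\min_jx_j$ denote the range. By (1),

$$R(x)\le\sigma_h(g)\,Q_g(x)^{1/2},\qquad Q_g(x)\le\langle|\hat x|^2/g\rangle .\tag{2}$$

On the right of the second inequality, $x$ may be replaced by any finitely supported extension to $\mathbb Z$. In particular, $Q_g(x)\le|x|^2/c_0$ if $g\ge c_0$. Since $\langle\log|1-e^{i\lambda}|^2\rangle=0$, Szegő's theorem gives

$$h^{-1}\log\varphi_g(0)\to-\tfrac12\langle\log(2\pi g)\rangle .\tag{3}$$

For $a\in V$ define the symmetric convex set

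$$K(a)=\{b\in V:\ |b_i-b_j|\le|a_i-a_j|\text{ for all }i,j\}.$$

For independent series $A$ and $B$ with spectra $g$ and $\tilde g$, put

$$P_h(g,\tilde g)=\mathbb P\big(B\in K(A)\big).$$

This probability does not change when both spectra are multiplied by the same constant. The next two theorems are proved in Appendices B and C.

**Theorem 2.2.** *Let $g\asymp\tilde g$ be subdiffusive spectra. Then*

$$\frac1h\log\frac{P_h(g,\tilde g)}{P_h(g,g)}\to\frac12\Big\langle\log\frac g{\tilde g}\Big\rangle .$$

Below, "unbounded" means essentially unbounded. For unbounded $g$, we say that $u\to\kappa$ *as* $g\to\infty$ if $\operatorname{ess\,sup}_{\{g>T\}}|u-\kappa|\to0$ as $T\to\infty$.

**Theorem 2.3.** *Let $g\asymp\tilde g$ be subdiffusive spectra that are unbounded and bounded away from zero. If $\tilde g/g\to\kappa$ as $g\to\infty$, then*

$$\frac1h\log\frac{P_h(\tilde g,\tilde g)}{P_h(g,g)}\to\frac12\log\kappa-\frac12\Big\langle\log\frac{\tilde g}g\Big\rangle .$$

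## 3. Ordinal pattern dependence

The ordinal pattern $\Pi(x)$ of $x=(x_0,\dots,x_h)$ is the permutation that lists the indices by decreasing value. For two series observed at the times $0,\dots,h$, let

$$p_h=\mathbb P\big(\Pi(X^{(1)})=\Pi(X^{(2)})\big),\qquad q_h=\sum_\pi\mathbb P\big(\Pi(X^{(1)})=\pi\big)\,\mathbb P\big(\Pi(X^{(2)})=\pi\big).$$

Ordinal pattern dependence is $OPD_h=(p_h-q_h)/(1-q_h)$. It has the sign of $\log(p_h/q_h)$. We may take $X_0^{(1)}=X_0^{(2)}=0$, and we work under the following condition.

**(E)** The increments form a centered stationary bivariate Gaussian process whose spectral density with respect to $d\lambda/2\pi$ is

$$|1-e^{i\lambda}|^2f(\lambda)\begin{pmatrix}1&\rho(\lambda)\\ \rho(\lambda)&1\end{pmatrix}.$$

Here $f$ is a spectrum, and the *coherence* $\rho$ is real and even with $\sup|\rho|<1$.

Apart from regularity, (E) says that the two series are exchangeable. This is the symmetry assumed in Remark 3.1 of Nüßgen and Schnurr (2021). Their simulation model has constant coherence. Since only patterns are involved, our results persist when a strictly increasing function is applied to either series.

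**Lemma 3.1.** *Under (E), $p_h=P_h\big((1+\rho)f,(1-\rho)f\big)$ and $q_h=P_h(f,f)$.*

*Proof.* The series $A=(X^{(1)}+X^{(2)})/\sqrt2$ and $B=(X^{(1)}-X^{(2)})/\sqrt2$ are independent with spectra $(1\pm\rho)f$. Ties have probability zero, and

$$2\big(X_i^{(1)}-X_j^{(1)}\big)\big(X_i^{(2)}-X_j^{(2)}\big)=(A_i-A_j)^2-(B_i-B_j)^2 .$$

Almost surely, therefore, the patterns agree exactly when $B\in K(A)$. The case $\rho=0$ gives $q_h$. ∎

### 3.1. Limit theorems in case of constant coherence

**Theorem 3.2.** *Assume (E) with a constant $\rho\neq0$. Then*

$$\lim_{h\to\infty}\frac1h\log\frac{p_h}{q_h}=\operatorname{artanh}\rho=\frac12\log\frac{1+\rho}{1-\rho}$$

*holds if and only if $f$ is subdiffusive.*

*Proof.* Sufficiency follows from Lemma 3.1 and Theorem 2.2, because $P_h((1+\rho)f,(1+\rho)f)=q_h$.

For necessity, let $A,B$ be independent with spectrum $f$, and write $Q=Q_f$. For $z\in\mathbb R$ and $t=e^z$, put

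$$p_h(z):=\mathbb P\big(B\in K(tA)\big)=t^h\varphi_f(0)\,\mathbb E\int_{K(A)}e^{-t^2Q(b)/2}\,db .\tag{4}$$

Then $p_h=p_h(\operatorname{artanh}\rho)$ and $q_h=p_h(0)$. Differentiation gives

$$\frac{d}{dz}\log p_h(z)=h-\mathbb E\big[Q(B)\mid B\in K(tA)\big].\tag{5}$$

Let $\mu$ and $\Gamma$ be the spectral measure and the $h\times h$ covariance matrix of $\nabla A$, and let $m_h=\mu[-1/h,1/h]$. If $hm_h\to0$, then $\mu[-\lambda,\lambda]=o(\lambda)$, and integration by parts yields

$$\operatorname{Var}A_h\le\int\min(h^2,\pi^2/\lambda^2)\,d\mu=o(h).$$

So if $f$ is not subdiffusive, then $m_h\ge c/h$ along a subsequence.

Define $u_j=m_h^{-1}\int_{|\lambda|\le1/h}\cos(j\lambda)\,d\mu$ for $1\le j\le h$. Then $u_j\ge1/2$, and the Cauchy–Schwarz inequality gives $u^\top\Gamma^{-1}u\le1/m_h$. Fix $T>0$ and let $v=2T(1+1/t)u$. If $|\nabla A_j-v_j|\le T$ and $|\nabla B_j|\le T$ for all $j$, then $t\nabla A_j\ge|\nabla B_j|$ for all $j$, and hence $B\in K(tA)$. By fact (F3) of Appendix A,

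$$p_h(z)\ge\mathbb P(|A_1|\le T)^{2h}\exp\big(-2T^2(1+1/t)^2/m_h\big).\tag{6}$$

Along the subsequence we thus have $p_h(z)\ge e^{-Ch}$, uniformly in $|z|\le|\operatorname{artanh}\rho|$. Since $Q(B)\sim\chi^2_h$, a sufficiently small $\gamma>0$ satisfies

$$\mathbb P(Q(B)\le\gamma h)\le(e\gamma)^{h/2}\le\tfrac12e^{-Ch}.$$

The conditional expectation in (5) is therefore at least $\gamma h/2$. Integrating (5) shows that $h^{-1}\log(p_h/q_h)$ stays away from $\operatorname{artanh}\rho$ along the subsequence. ∎

**Remark 3.1.** Suppose that the *increments* are long-range dependent, in the sense that $\lambda^2f(\lambda)\to\infty$ as $\lambda\to0$. Then $hm_h\to\infty$. Letting first $h$ and then $T$ tend to infinity in (6) gives $h^{-1}\log(p_h/q_h)\to0$.

Within the subdiffusive class, the limit does not depend on the serial dependence. The memory reappears in the remainder

$$\Delta_h:=h\operatorname{artanh}\rho-\log(p_h/q_h).$$

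**Theorem 3.3.** *Assume (E) with a constant $\rho\ne0$ and $f\ge c_0>0$. Then $\Delta_h$ has the sign of $\rho$ for every $h$. For large $h$ the following bounds hold.*

*(a) In general, $|\Delta_h|\le C\sqrt h\,\sigma_h(f)\log^2h$.*

*(b) If $f$ is the spectral density of a stationary series with absolutely summable autocovariances, then $|\Delta_h|\le C\log^{5/2}h$.*

*(c) If $f\asymp|\lambda|^{-1-2H}$ with $0<H<1/2$, then*

$$c\,\frac{h^{H+1/2}}{\log^2h}\le|\Delta_h|\le C\,h^{H+1/2}\log^2h .$$

The proof is in Appendix D. Already for white noise, part (b) replaces the error $o(h)$ of a large deviation statement by a power of $\log h$. In part (c), the exponent tends to $1$ as $H$ approaches the threshold of Theorem 3.2.

### 3.2. Limit theorem in case of long-range dependence

We now let the coherence vary and assume that $f$ is unbounded. The main case is a stationary series that is itself long-range dependent. If $f$ is bounded outside every neighborhood of $0$ and $\rho$ is continuous at $0$, then $\rho_\infty=\rho(0)$ below. Seasonal poles are covered as well.

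**Theorem 3.4.** *Assume (E) with $f$ subdiffusive, unbounded and bounded away from zero. If $\rho\to\rho_\infty$ as $f\to\infty$, then*

$$\lim_{h\to\infty}\frac1h\log\frac{p_h}{q_h}=\frac12\log(1+\rho_\infty)-\frac1{4\pi}\int_{-\pi}^{\pi}\log\big(1-\rho(\lambda)\big)\,d\lambda .\tag{7}$$

*In particular, $OPD_h>0$ for all large $h$ if $1+\rho_\infty>\exp\langle\log(1-\rho)\rangle$. If the reverse strict inequality holds, then $OPD_h<0$ for all large $h$.*

*Proof.* With $f_\pm=(1\pm\rho)f$, Lemma 3.1 gives

$$\frac{p_h}{q_h}=\frac{P_h(f_+,f_-)}{P_h(f_+,f_+)}\cdot\frac{P_h(f_+,f_+)}{P_h(f,f)} .$$

By Theorem 2.2, the first factor has exponential rate $\langle\operatorname{artanh}\rho\rangle$. By Theorem 2.3, the second has rate $\frac12\log(1+\rho_\infty)-\frac12\langle\log(1+\rho)\rangle$. The two rates add up to (7). ∎

**Remark 3.2.** Formula (7) separates the two halves of Fisher's transformation. The denominator $1-\rho$ is averaged geometrically over all frequencies. The numerator $1+\rho$ is evaluated only at the pole of the spectrum.

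## 4. Examples

**Example 4.1.** Nüßgen and Schnurr (2021) simulate $Y^{(1)}=U^{(1)}$ and $Y^{(2)}=0.6\,U^{(1)}+0.8\,U^{(2)}$, where $U^{(1)},U^{(2)}$ are independent fractional Gaussian noises with the same Hurst parameter $H$. Here $\operatorname{artanh}0.6=\log2$.

If the patterns are read from the noises themselves, then $p_h/q_h=2^{h+o(h)}$ for every $H\in(0,1)$. If they are read from the corresponding fractional Brownian motions, then

$$\frac{p_h}{q_h}=\begin{cases}2^h\exp\big(-h^{H+1/2+o(1)}\big),&H<1/2,\\ e^{o(h)},&H>1/2.\end{cases}$$

For $H=1/2$ we have $m_h=1/(\pi h)$ for every $h$. The proof of Theorem 3.2 then gives $\limsup\,(p_h/q_h)^{1/h}<2$.

**Example 4.2.** Let $X^{(p)}=N^{(p)}+\varepsilon Z^{(p)}$ for $p=1,2$. Here $N$ is bivariate Gaussian white noise with unit variances and correlation $0.6$. Independently of $N$, let $Z$ be a pair of fractional Gaussian noises with $H>1/2$, common spectral density $f_H$ and constant coherence $-0.9$. Then

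$$f=1+\varepsilon^2f_H,\qquad\rho=\frac{0.6-0.9\,\varepsilon^2f_H}{1+\varepsilon^2f_H}.$$

For $\varepsilon=0$ the rate is $\log2$, and $OPD_h>0$ for every $h$ because $p_h(z)$ is strictly increasing. By continuity, $OPD_h$ remains positive up to any prescribed length if $\varepsilon$ is small enough.

For every $\varepsilon>0$, however, we have $\rho_\infty=-0.9$ and $1-\rho\ge0.4$. The limit (7) is then at most $\frac12\log(0.1/0.4)=-\log2$. Long patterns coincide exponentially less often than under independence, however faint the long-memory component is.

## 5. Conclusion and outlook

For subdiffusive Gaussian series with constant coherence, long ordinal patterns measure Fisher's $z$-transform, and subdiffusivity is the exact condition for this. When the coherence varies, long memory gives the pole of the spectrum control over one half of the transformation. These statements concern the population quantities and not their estimation.

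Several questions remain open here. We have not identified the rate for random walks, nor removed the logarithms in Theorem 3.3(c). Exchangeability is essential to our proofs, so pairs with different memory parameters or a lead–lag structure need another approach.

## Appendix A. Preliminary results

We use the following classical facts.

**(F1)** (Grenander and Szegő, 1958.) Let $T_h(s)$ be the $h\times h$ Toeplitz matrix of a symbol $s\ge0$, where $s$ and $\log s$ are integrable. The prediction variances $\det T_h(s)/\det T_{h-1}(s)$ decrease to $\exp\langle\log s\rangle$. If $s$ is bounded, the empirical eigenvalue distribution converges weakly to the distribution of $s$ under $d\lambda/2\pi$.

**(F2)** (Brascamp and Lieb, 1976.) A standard normal vector conditioned on a convex set of positive measure has covariance matrix at most $I$.

**(F3)** If $Y\sim\mathcal N(0,\Gamma)$ is non-degenerate, then

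$$\mathbb P\big(\max_j|Y_j-v_j|\le T\big)\ge e^{-v^\top\Gamma^{-1}v/2}\prod_j\mathbb P(|Y_j|\le T).$$

This combines the shift inequality for symmetric sets with the inequality of Šidák (1967).

**(F4)** (Hanson–Wright inequality; see Rudelson and Vershynin, 2013.) Let $\xi$ be uniform on $[-1,1]^h$ and let $P$ be an orthogonal projection of rank $r$. Then $\mathbb P(|P\xi|^2\le r/6)\le2e^{-cr}$ with a universal constant $c$.

**(F5)** (Prékopa, 1973.) Marginals of log-concave functions are log-concave.

Unconditionally, $Q_g(B)$ has mean $h$. The first lemma shows that confinement to $K(a)$ removes almost all of this energy when $R(a)=o(h)$.

**Lemma A.1.** *Let $B$ have spectrum $g$. Let $N_h(\eta)$ be the number of eigenvalues below $\eta$ of the covariance matrix $\Gamma$ of $\nabla B$. For $a\in V$ without ties and all $\varepsilon,\eta>0$,*

$$\mathbb E\big[Q_g(B)\mid B\in K(a)\big]\le N_h(\eta)+\frac{R(a)}\varepsilon+\frac{h\varepsilon^2}\eta .$$

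*Proof.* Let $\zeta=\Gamma^{-1/2}\nabla B$, so that $Q_g(B)=|\zeta|^2$. Conditionally on $B\in K(a)$, the vector $\zeta$ is centered by symmetry and has covariance at most $I$ by (F2).

Cover the values of $a$ by at most $R(a)/\varepsilon+1$ disjoint intervals of length $\varepsilon$, and group the indices accordingly. The vectors that are constant on each group form a subspace $U\subset V$ of dimension at most $R(a)/\varepsilon$. Every $b\in K(a)$ varies by at most $\varepsilon$ on each group. Hence $b=u+e$ with $u\in U$ and $|e_j|\le\varepsilon/2$, which gives $|\nabla e|^2\le h\varepsilon^2$.

Let $W$ be the span of $\Gamma^{-1/2}\nabla U$ and of the eigenvectors of $\Gamma$ with eigenvalue below $\eta$. Let $P$ be the orthogonal projection onto $W^\perp$. On the event $B\in K(a)$,

$$|P\zeta|^2=|P\Gamma^{-1/2}\nabla e|^2\le h\varepsilon^2/\eta .$$

The conditional mean of $|(I-P)\zeta|^2$ is at most $\dim W\le N_h(\eta)+R(a)/\varepsilon$. ∎

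The next three estimates are standard in type, and we include their short proofs. Part (a) is a form of the Wasserstein continuity of entropy (cf. Polyanskiy and Wu, 2016). Part (c) is the peakedness comparison of Kanter (1977), as used by Vaaler (1979). We write $\operatorname{Ent}$ for differential entropy.

**Lemma A.2.**

*(a) Let $U,U'$ be bounded random variables, let $\zeta\sim\mathcal N(0,1)$ be independent of the pair, and let $\tau>0$. Then $|\operatorname{Ent}(U+\tau\zeta)-\operatorname{Ent}(U'+\tau\zeta)|\le\|U-U'\|_2/\tau$.*

*(b) Let $W$ be a centered Gaussian vector whose correlation matrix has norm at most $\beta$. Then $\operatorname{Var}\sum_j\phi_j(W_j)\le\beta\sum_j\operatorname{Var}\phi_j(W_j)$ for all square integrable $\phi_j$.*

*(c) If $\xi$ is uniform on $[-1,1]^h$ and $M$ is positive semidefinite, then $\mathbb Ee^{-\xi^\top M\xi/2}\ge\det(I+M)^{-1/2}$.*

*Proof.* (a) Let $\psi_s$ be the density of $Z_s=U+s(U'-U)+\tau\zeta$. Integration by parts gives

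$$\frac d{ds}\operatorname{Ent}Z_s=-\mathbb E\big[(U'-U)(\psi_s'/\psi_s)(Z_s)\big].$$

Since $(\psi_s'/\psi_s)(Z_s)=-\mathbb E[\zeta\mid Z_s]/\tau$, the claim follows from the Cauchy–Schwarz inequality.

(b) Expand each $\phi_j$ in normalized Hermite polynomials. The terms of degree $k$ contribute a quadratic form in the $k$-th Hadamard power of the correlation matrix. By Schur's inequality, this power has norm at most $\beta$.

(c) Replace the coordinates of $\xi$ one at a time by independent standard normal variables. After the other coordinates are integrated out, the integrand is even and, by (F5), log-concave in the remaining one. It therefore decreases in its modulus. The modulus of a standard normal variable is stochastically larger than $|\xi_k|$, so no replacement increases the expectation. ∎

## Appendix B. Proof of Theorem 2.2

Let $A$ have spectrum $g$. Let $B$ be independent of $A$ with spectrum $g_1\in\{g,\tilde g\}$, and put $\mathcal C=\{B\in K(A)\}$.

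The event $\mathcal C$ is invariant under common scaling of $A$ and $B$. It is therefore independent of $Q_g(A)+Q_{g_1}(B)\sim\chi^2_{2h}$. Together with (2), this gives

$$\mathbb E[R(A)\mid\mathcal C]\le\sigma_h(g)\sqrt{2h}=o(h).$$

Let $s=|1-e^{i\lambda}|^2g_1$ and $0<\eta<1$. We have $T_h(s)\ge T_h(s\wedge1)$, so (F1) gives $\limsup N_h(\eta)/h\le\langle\mathbf 1_{\{s\le\eta\}}\rangle$. Conditioning on $A$ and applying Lemma A.1, we obtain

$$\limsup_{h\to\infty}h^{-1}\mathbb E[Q_{g_1}(B)\mid\mathcal C]\le\langle\mathbf 1_{\{s\le\eta\}}\rangle+\varepsilon^2/\eta .$$

Letting $\varepsilon\to0$ and then $\eta\to0$ shows that $\mathbb E[Q_{g_1}(B)\mid\mathcal C]=o(h)$.

Put $I(g_1)=\mathbb E\int_{K(A)}e^{-Q_{g_1}(b)/2}\,db$, so that $P_h(g,g_1)=\varphi_{g_1}(0)I(g_1)$. Let $g_2$ be the other of the two spectra. Since $Q_{g_2}\le CQ_{g_1}$, Jensen's inequality gives

$$\frac{I(g_2)}{I(g_1)}=\mathbb E\Big[e^{(Q_{g_1}(B)-Q_{g_2}(B))/2}\,\Big|\,\mathcal C\Big]\ge\exp\Big(-\frac C2\,\mathbb E[Q_{g_1}(B)\mid\mathcal C]\Big)=e^{-o(h)} .$$

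Both choices of $g_1$ are allowed, so $\log I(\tilde g)-\log I(g)=o(h)$. The theorem now follows from (3). ∎

## Appendix C. Proof of Theorem 2.3

Define $F_h(g)=h^{-1}\log\big(P_h(g,g)/\varphi_g(0)\big)$. By (3), we have to show that $F_h(\tilde g)-F_h(g)\to\frac12\log\kappa$.

Represent $V$ by the vectors with $x_0=0$. Let $J$ be uniform on $\{1,\dots,h\}$ and let $\zeta\sim\mathcal N(0,1)$ be independent of $J$. For $\tau>0$ and $A$ with spectrum $g$, put

$$\mathcal E_\tau(x)=\operatorname{Ent}(x_J+\tau\zeta),\qquad G_{h,\tau}(g)=h^{-1}\log\mathbb Ee^{h\mathcal E_\tau(A)} .$$

In Steps 1 and 2 we prove that every unbounded subdiffusive spectrum $g\ge c_0$ satisfies, for fixed $\tau$,

$$-o(1)\le F_h(g)-\log\frac e{2h}-G_{h,\tau}(g)\le\frac{\sqrt2}\tau+o(1).\tag{8}$$

We omit the index $g$ in these two steps. By Lemma 3.1, $P_h(g,g)=\sum_\pi\mathbb P(\Pi(A)=\pi)^2$.

For $\varepsilon>0$, let $n_l(x)$ count the $j\ge1$ with $x_j\in[l\varepsilon,(l+1)\varepsilon)$. The cube of the grid $\varepsilon\mathbb Z^h$ that contains $x$ is cut by the patterns into *pieces* of equal volume

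$$v_\varepsilon(x)=\varepsilon^h\Big/\prod_ln_l(x)!\,.$$

Note that $v_\varepsilon(x/\theta)=\theta^{-h}v_{\theta\varepsilon}(x)$ for $\theta>0$.

**Step 1: the upper bound in (8).** Take $\varepsilon=1$ and $D=\{Q\le4h\}$. The event that two independent copies have the same pattern is scale invariant, and $\mathbb P(\chi^2_{2h}\le4h)\ge1/2$. Therefore

$$P_h(g,g)\le2\sum_\pi\mathbb P(\Pi(A)=\pi,\ A\in D)^2 .$$

On $D$ we have $R\le2\sigma_h\sqrt h=o(h)$. A cube that meets $D\cap\{\Pi=\pi\}$ corresponds to a sequence of $h$ integers that is monotone along $\pi$ and lies in a fixed interval of length $o(h)$. There are $e^{o(h)}$ such sequences. We apply the Cauchy–Schwarz inequality first to the sum over these cubes and then within each piece. This gives

$$P_h(g,g)\le e^{o(h)}\int\varphi(x)^2v_1(x)\,dx=e^{o(h)}\varphi(0)\,2^{-h}\,\mathbb Ev_{\sqrt2}(A).$$

Since $n!\ge(n/e)^n$, we have $v_{\sqrt2}(x)\le(e/h)^he^{h\operatorname{Ent}U}$, where $U$, given $J$, is uniform on the grid interval containing $x_J$. As $|U-x_J|\le\sqrt2$, Lemma A.2(a) yields

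$$\operatorname{Ent}U\le\operatorname{Ent}(U+\tau\zeta)\le\mathcal E_\tau(x)+\sqrt2/\tau .$$

This proves the upper bound.

**Step 2: the lower bound in (8).** Let $0<\varepsilon\le1$. If $x$ and $x'$ lie in the same piece, then $Q(x')\le(1+\varepsilon)Q(x)+2\varepsilon h/c_0$ by (2). We keep only the event that both copies lie in the same piece. With $\varepsilon'=\varepsilon\sqrt{2+\varepsilon}$, we get

$$P_h(g,g)\ge e^{-\varepsilon h/c_0}\varphi(0)^2\int e^{-(2+\varepsilon)Q(x)/2}v_\varepsilon(x)\,dx=e^{-\varepsilon h/c_0}\varphi(0)(2+\varepsilon)^{-h}\,\mathbb Ev_{\varepsilon'}(A).\tag{9}$$

We now smooth $A$ by a noise that is cheap because $g$ is unbounded. Let $\Omega=\{g>\tau^2/\varepsilon\}$ and $\beta=1/\langle\mathbf 1_\Omega\rangle<\infty$. Let $W_1,\dots,W_h$ come from a centered stationary Gaussian series with spectral density $\tau^2\beta\mathbf 1_\Omega$, and set $W_0=0$. Then $\operatorname{Var}W_j=\tau^2$ for $j\ge1$. By (2) and Fejér's theorem, $\mathbb EQ(W)\le\varepsilon h+o(h)$. Translation invariance of Lebesgue measure and Jensen's inequality give

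$$\mathbb Ev_{\varepsilon'}(A)=\int\mathbb E\big[\varphi(x+W)v_{\varepsilon'}(x+W)\big]dx\ge e^{-\mathbb EQ(W)/2}\int\varphi(x)\,e^{\mathbb E\log v_{\varepsilon'}(x+W)}dx .\tag{10}$$

Fix $x\in D$. Write $n_l=n_l(x+W)$ for the grid of width $\varepsilon'$, and $\nu_l=\mathbb En_l$. Lemma A.2(b) gives $\operatorname{Var}n_l\le\beta\nu_l$. By Jensen's inequality and $\log(1+y)\le\sqrt y$,

$$\mathbb E[n_l\log n_l]\le\nu_l\log(\nu_l+\beta)\le\nu_l\log\nu_l+\sqrt{\beta\nu_l}.$$

The numbers $\nu_l/h$ are the probabilities of the grid intervals under $x_J+\tau\zeta$, and averaging a density over intervals does not decrease its entropy. Using $\log n!\le n\log n-n+\sqrt n$, we find

$$\mathbb E\log v_{\varepsilon'}(x+W)\ge h\log(e/h)+h\mathcal E_\tau(x)-(1+\sqrt\beta)\sum_l\sqrt{\nu_l}.$$

We bound the last sum by the Cauchy–Schwarz inequality within the range of $x$, and by Gaussian tails outside it. It is at most $C\sqrt{h(R(x)+1)}=o(h)$, uniformly on $D$.

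It remains to remove the restriction to $D$. Write $x=r\omega$ with $Q(\omega)=1$. Under the law proportional to $e^{h\mathcal E_\tau}\varphi$, the conditional density of $r$ given $\omega$ is proportional to

$$r^{2h-1}e^{-r^2/2}\,e^{h\mathcal E_{\tau/r}(\omega)} .$$

The last factor decreases in $r$, so $r^2$ is stochastically smaller than $\chi^2_{2h}$. Hence $D$ carries at least half of $\mathbb Ee^{h\mathcal E_\tau(A)}$. Inserting these estimates in (9) and (10) and letting $\varepsilon\to0$ completes the proof of (8).

**Step 3: bounded perturbations.** Let $g,g'$ be spectra as in (8) with $|g-g'|\le L$. Up to its initial value, a series with spectrum $g$ is the independent sum of a series with spectrum $g\wedge g'$ and a stationary series $N$ with spectral density at most $L$.

The functional $\mathcal E_\tau$ is invariant under a common shift of $x_1,\dots,x_h$. By Lemma A.2(a), adding $N$ therefore changes $h\mathcal E_\tau$ by at most $\sqrt h\,|N|/\tau$, where $|N|^2=\sum_{j=1}^hN_j^2$. Gaussian concentration gives $\mathbb Ee^{\theta|N|}\le\exp(\theta\sqrt{Lh}+\theta^2L/2)$ for $\theta\geq0$. Using Jensen's inequality for the opposite direction, we obtain

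$$|G_{h,\tau}(g)-G_{h,\tau}(g\wedge g')|\le\sqrt L/\tau+L/(2\tau^2).$$

The same bound holds for $g'$. Since $\tau$ is arbitrary, (8) implies

$$F_h(g)-F_h(g')\to0.\tag{11}$$

**Step 4: conclusion.** Scaling gives $F_h(\kappa'g)=F_h(g)+\frac12\log\kappa'$. If $g_1\le g_2$, then $Q_{g_2}\le Q_{g_1}$, and thus

$$P_h(g_1,g_1)/\varphi_{g_1}(0)^2\le P_h(g_2,g_2)/\varphi_{g_2}(0)^2 .$$

By (3), this means that

$$F_h(g_1)\le F_h(g_2)+\tfrac12\langle\log(g_2/g_1)\rangle+o(1).\tag{12}$$

Fix $\kappa'>\kappa$ and $\varepsilon>0$. Let $g_1=\tilde g$ on $\{g>T\}$ and $g_1=\kappa'g$ elsewhere. For large $T$ we have $g_1\le\kappa'g$ and $\langle\log(\kappa'g/g_1)\rangle\le\varepsilon$. Moreover, $g_1-\tilde g$ is bounded. By (11) and (12),

$$F_h(\tilde g)\le F_h(g)+\tfrac12\log\kappa'+\varepsilon+o(1).$$

Let $\kappa'\downarrow\kappa$ and $\varepsilon\downarrow0$. Exchanging $g$ and $\tilde g$ gives the matching lower bound. ∎

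## Appendix D. Proof of Theorem 3.3

Write $Q=Q_f$ and $\varphi=\varphi_f$. For $a\in V$ without ties, let $\delta_1,\dots,\delta_h$ be the gaps between its values in increasing order. Let $\mathbf 1_k$ be the indicator vector of the indices whose values lie above the $k$-th gap. The constraints between neighboring values imply all other constraints in $K(a)$. Hence

$$K(a)=\Big\{b(\xi):=\sum_k\xi_k\delta_k\mathbf 1_k:\ \xi\in[-1,1]^h\Big\},\qquad\operatorname{vol}K(a)=2^h\prod_k\delta_k .$$

Define the matrix $M=M(a)$ by $\xi^\top M\xi=Q(b(\xi))$.

Under a new law $\hat{\mathbb P}$, let $A$ have density $Z^{-1}\varphi(a)\prod_k\delta_k(a)$, where $Z$ is the normalizing constant. Let $\xi$ be independent of $A$ and uniform on $[-1,1]^h$. The weight $\prod_k\delta_k$ is homogeneous of degree $h$, so $Q(A)\sim\chi^2_{2h}$ under $\hat{\mathbb P}$. Put

$$\Psi(s)=-\log\hat{\mathbb E}\,e^{-s\,\xi^\top M(A)\xi/2}.$$

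This function is concave and strictly increasing, with $\Psi(0)=0$. By (4),

$$\Delta_h=\Psi(t^2)-\Psi(1),\qquad t^2=\frac{1+\rho}{1-\rho}.\tag{13}$$

This proves the statement on the sign. It also gives $|\Delta_h|\le\Psi(s_1)\le s_1\Psi(1)$, where $s_1=\max(1,t^2)$.

**Step 1: the gradient of $Q$ is small.** Let $w_j(a)=\frac12\partial Q(a)/\partial a_j$ for $0\le j\le h$. Condition on the line $A+\mathbb Re_j$, where $e_j$ is the $j$-th unit vector. Parametrize this line by $y=w_j/\sqrt{Q(e_j)}$, so that $Q=y^2+\text{const}$ on it.

Inserting a point into a configuration multiplies the product of the gaps by a factor between $d/2$ and $d$, where $d$ is the distance to the nearest other point. Up to a factor $2$, the conditional density of $y$ is thus proportional to $d(y)e^{-y^2/2}$. Here $d(y)$ is the distance from $y$ to a certain set of $h$ points.

Let $d^*=\max_{[-1,1]}d$, so that $d^*\ge1/(h+1)$. Since $d$ is 1-Lipschitz,

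$$\int_{-1}^1d(y)\,dy\ge\frac{d^*}{4(h+1)},\qquad d(y)\le d^*(h+1)(2+|y|).$$

The conditional density is therefore at most $Ch^2(2+|y|)e^{-y^2/2}$. As $Q(e_j)\le1/c_0$, a union bound shows that the event

$$\mathcal G=\{\max_j|w_j(A)|\le\Lambda\},\qquad\Lambda=3\sqrt{(\log h)/c_0},$$

has $\hat{\mathbb P}$-probability tending to $1$.

**Step 2: nearby gaps are balanced.** Let $\varepsilon=1/\log h$. We claim that, with probability tending to $1$, every run $I$ of $m$ consecutive gaps with total length $\ell\le\varepsilon$ satisfies

$$\max_{k\in I}\delta_k\le32\,\ell\,(\log h)/m.\tag{14}$$

This is trivial for $m=1$. Fix $I$ with $m\ge2$ and fix $k\in I$. Condition on the pattern, the gaps outside $I$, the length $\ell\le\varepsilon$, and the ratios among the other gaps of $I$. Then $u=\delta_k/\ell$ has a density

$$\psi(u)\propto u(1-u)^{2m-3}e^{-U(u)},\qquad0<u<1,$$

where $U=Q/2$. As $u$ varies, only the $m-1$ interior points move, each linearly and with speed at most $\ell$. So $U''\le m\ell^2/c_0$. Moreover, $|U'(u)|\le m\ell\Lambda$ whenever the configuration belonging to $u$ lies in $\mathcal G$.

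For such $u$ and large $h$, Taylor's formula gives $U(u/2)-U(u)\le mu/8$. Also $(1-u)/(1-u/2)\le e^{-u/2}$ and $2m-3\ge m/2$. It follows that

$$\psi(u)\le2e^{-mu/8}\psi(u/2).$$

Hence the event $\mathcal G\cap\{u>32(\log h)/m\}$ has conditional probability at most $4h^{-4}$. There are at most $h^3$ pairs $(I,k)$, which proves the claim.

**Step 3: the upper bounds.** Let $a$ satisfy (14) and $R=R(a)\le h^2$. Group the indices by intervals of length $\varepsilon$, as in Lemma A.1. Write $b(\xi)=b'(\xi)+b''(\xi)$, where on each group $b'$ equals the value of $b$ at the lowest point of that group. Let $M'$ and $M''$ be the matrices of $Q(b'(\xi))$ and $Q(b''(\xi))$. Then $M\le2M'+2M''$.

The matrix $M'$ has rank at most $R/\varepsilon$ and norm at most $(h+1)R^2/c_0$. By (14), a group with $m$ inner gaps satisfies $m\sum\delta_k^2\le32\varepsilon^2\log h$, where the sum runs over these gaps. Since $Q(b'')\le|b''|^2/c_0$, summing over the groups gives $\operatorname{tr}M''\le32(R+1)/c_0$. Therefore

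$$\log\det(I+M)\le\log\det(I+2M')+2\operatorname{tr}M''\le C(R+1)\log^2h.\tag{15}$$

By (2), $R(A)\le2\sigma_h(f)\sqrt h\le Ch^{3/2}$ holds with $\hat{\mathbb P}$-probability at least $1/2$. Lemma A.2(c) and (15) give $\Psi(1)\le C\sqrt h\,\sigma_h(f)\log^2h$. This proves (a). It also proves the upper bound in (c), where $\sigma_h(f)\le Ch^H$.

In case (b), let $\gamma$ be the autocovariance function. The maximizer in (1) is $w(a)$, so $a_i=\sum_j\gamma(i-j)w_j(a)+\text{const}$. On $\mathcal G$ this gives $R\le2\Lambda\sum_k|\gamma(k)|$. Now (b) follows from (15) in the same way.

**Step 4: the normalizing constant in case (c).** Put $r_h=h^{H+1/2}$ and $\bar\delta=r_h/h$. We show that

$$Z\ge(c\bar\delta)^h.\tag{16}$$

Let $x_j=r_h\chi(j/h)$ for $j\in\mathbb Z$, where $\chi$ is smooth, compactly supported and equal to the identity on $[0,1]$. By (2) and Hölder's inequality,

$$Q(x)\le C\langle|\hat x|^2|\lambda|^{1+2H}\rangle\le C|x|^{1-2H}|\nabla x|^{1+2H}\le Cr_h^2h^{-2H}=Ch .$$

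Split $\{1,\dots,h\}$ into consecutive stretches of length $n=\lceil1/\bar\delta\rceil$, the last one possibly shorter. For each permutation $\varsigma$ that preserves the stretches, consider the cube given by $a_0=0$ and $|a_j-\bar\delta\varsigma(j)|<\bar\delta/4$ for $j\ge1$. These cubes are disjoint, and their total volume is at least $(n/e)^{h-n}(\bar\delta/2)^h\ge c^h$.

On these cubes all gaps are at least $\bar\delta/2$, and $|a_j-x_j|\le2$. The latter gives $Q(a)\le Ch$, so $\varphi(a)\ge c^h$ by (3). This proves (16).

**Step 5: typical configurations.** There are constants $C_1$ and $\kappa\in(0,1)$ such that, outside an event of $\hat{\mathbb P}$-probability at most $3e^{-h}$, the following three properties hold:

1. $R(A)\le C_1r_h$;
2. at most $h/100$ gaps are smaller than $\kappa\bar\delta$;
3. at most $h/100$ increments satisfy $|\nabla A_j|<\kappa$.

Property 1 follows from (2) and $Q(A)\sim\chi^2_{2h}$. Where it holds, $y\le e^y$ gives $\prod_k(\delta_k/\bar\delta)\le e^{C_1h}$. By (16), the density of $\hat{\mathbb P}$ with respect to the Gaussian law is then at most $C^h$. If property 2 fails, this bound improves to $C^h\kappa^{h/100}$.

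Under the Gaussian law, each increment has conditional variance at least $c_0$ given the preceding ones, by (F1). So property 3 fails with Gaussian probability at most $2^h(C\kappa)^{h/100}$. It remains to choose $\kappa$ small.

**Step 6: many eigenvalues of $M$ are large.** Let $a$ have properties 1–3, and let $m$ be an integer with $1\le m\le\kappa/(100C_1\bar\delta)$. We show that $M(a)$ has at least $ch/m$ eigenvalues of size at least $c_1(m\bar\delta)^2$. The constants $c$ and $c_1$ do not depend on $m$.

Form $\lfloor h/(3m)\rfloor$ disjoint blocks of $3m$ consecutive gaps, and divide each block into thirds. Call a block *good* if:

- its total length is less than $\kappa$;
- its lower and upper thirds each contain at least $m/2$ *large* gaps, that is, gaps of size at least $\kappa\bar\delta$;
- at least $m/2$ of the upper endpoints of its middle gaps have an index $j\ge1$ with $|\nabla a_j|\ge\kappa$.

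The number of blocks that are not good is at most

$$\frac{C_1r_h}{\kappa}+\frac{h}{50m}+\frac2m\Big(\frac h{100}+1\Big)\le\frac h{20m}+2 .$$

For large $h$, there are thus at least $h/(4m)$ good blocks.

Suppose that the good block $i$ has $n_1$ large gaps in its lower third and $n_3$ in its upper third. Define $\xi^{(i)}\in\mathbb R^h$ by $\xi_k^{(i)}\delta_k=1/n_1$ on the former, $\xi_k^{(i)}\delta_k=-1/n_3$ on the latter, and $\xi^{(i)}_k=0$ elsewhere. These vectors have disjoint supports, and

$$|\xi^{(i)}|^2\le\frac4{m\kappa^2\bar\delta^2}.$$

The vectors $b^{(i)}=b(\xi^{(i)})$ take values in $[0,1]$ and vanish except at the interior points of their blocks. Their Gram matrix $N$ with respect to $Q$ therefore has norm at most $3m/c_0$.

For each index $j$ in the third condition, $b_j^{(i)}=1$. Also $b_{j-1}^{(i)}=0$, because $a_{j-1}$ lies outside the block. The increments have a bounded spectral density, so $Q(x)\ge c|\nabla x|^2$. Hence $N_{ii}\ge cm$.

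Comparing the trace and the norm of $N$, we see that at least $ch/m$ of its eigenvalues exceed $cm$. For $\theta$ in the span of the corresponding eigenvectors, the vector $\xi=\sum_i\theta_i\xi^{(i)}$ satisfies

$$\xi^\top M\xi=\theta^\top N\theta\ge cm|\theta|^2\ge c_1(m\bar\delta)^2|\xi|^2 .$$

The claim follows from the min-max principle.

**Step 7: the lower bound.** Put $s^*=1/(c_1m^2\bar\delta^2)$. For $a$ as in Step 6, $s^*M(a)$ dominates an orthogonal projection of rank at least $ch/m$. By (F4) and Step 5, there is a constant $c_2>0$, independent of $m$, such that

$$\Psi(s^*)\ge c_2h/m$$

for large $h$. By Step 3, $\Psi(s_1)\le C_2r_h\log^2h$. Choose

$$m=\Big\lfloor\frac{c_2}{(C_2+1)\,\bar\delta\log^2h}\Big\rfloor,$$

which is admissible for large $h$. Then $\Psi(s^*)-\Psi(s_1)\ge r_h\log^2h$ and $s_1<s^*\le C\log^4h$.

By concavity, every chord of $\Psi$ over $[0,s_1]$ has slope at least $cr_h/\log^2h$. Now (13) gives

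$$|\Delta_h|\ge c\,|t^2-1|\,\frac{h^{H+1/2}}{\log^2h},$$

which completes the proof of (c). ∎
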